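# The Exact Price of Adaptive Structured Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

ASGO minimizes a convex function of an $m\times n$ matrix without knowing the $m\times m$ matrix $L$ that describes its geometry. Existing analyses of ASGO and its accelerated variants leave open how much this ignorance must cost. We determine the cost. Against all deterministic first-order methods with $T$ queries, the normalized minimax error on nonsmooth problems is $(c+o(1))/\sqrt T$, where $c=2$ for $T\ll m$, $c=\sqrt2$ for $m\ll T\ll m^2$, and $c=1$ for $T\gg m^2$. If $L$ is known, $c=1$ throughout. Under ASGO's block smoothness assumption, the error is $(2+o(1))/T^2$ in the second regime and $(1+o(1))/T^2$ in the third. In the second regime, ASGO's preconditioner attains both constants, so no deterministic method can improve on it even by a constant factor. This regime comes from a new hard instance built from rank-one matrices, and it disappears when $L$ is diagonal.

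## 1 Introduction

Adaptive gradient methods learn the geometry of a problem while solving it. For a matrix parameter, ASGO (An et al., 2025), also called One-Sided Shampoo (Xie et al., 2025a), does this with the update

$$W_{t+1}=W_t-\eta\,V_t^{-1/2}G_t,\qquad V_t=\sum_{s\le t}G_sG_s^\top\in\mathbb R^{m\times m}.$$

Its guarantees involve a spectral-norm distance to a minimizer and the trace of a matrix $L$ that the algorithm never sees. In the smooth case, $L$ bounds the diagonal blocks of the Hessian. With acceleration, the rates have the optimal order in $T$.

The classical lower bounds behind this optimality also hold for methods that are given $L$. They therefore say nothing about adaptation. This raises the question: *How far can any method improve on ASGO's way of learning $L$, and can it match a method that knows $L$?*

We answer this question by computing the leading constant of the minimax error.

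| | $L$ known | $T\ll m$ | $m\ll T\ll m^2$ | $m^2\ll T$ |
|---|---|---|---|---|
| Nonsmooth, $\sqrt T\times$ error | $1$ | $2$ | $\sqrt2$ | $1$ |
| Smooth, $T^2\times$ error | $1$ | between $4$ and $8$ | $2$ | $1$ |

The column with $L$ known is classical. Our contributions are as follows.

- We prove lower bounds that exceed the known-$L$ values whenever $T\ll m$ or $m\ll T\ll m^2$. They hold for methods with unlimited memory and computation.
- We match them using ASGO's preconditioner, except in the smooth case with $T\ll m$, where a gap remains.
- We show that adaptation becomes free once $T$ is much larger than the number of parameters in $L$. This requires a different algorithm.

## 2 Related Work

**Structured Adaptive Methods.** Kovalev (2025, 2026) and Xie et al. (2025b) accelerated structured adaptive methods, reaching the order $1/T^2$ without sharp constants. The closest work is Jiang et al. (2026). They show that follow-the-regularized-leader with ASGO's preconditioner has regret at most $\sqrt2\,\mathrm{tr}(V_T^{1/2})+O(m\max_t\|G_t\|_{\rm op})$ on the unit spectral ball. They also show that $\sqrt2$ is the best constant their smoothing analysis can give. Our Lemma 5 is a damped version of their upper bound. Our lower bound applies to all deterministic methods, even on a single fixed objective.

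**Exact Oracle Complexity.** For a known Euclidean norm, the minimax errors are asymptotic to $1/\sqrt T$ (Drori and Teboulle, 2016) and $1/T^2$ (Kim and Fessler, 2016; Drori, 2017). We use the resisting oracles of Nemirovski and Yudin (1983), and we smooth them in the spirit of Guzmán and Nemirovski (2015). Carmon and Hinder (2024) study a different price of adaptivity, caused by unknown scalar parameters in stochastic problems.

**Learning a Preconditioner.** Kunstner et al. (2023) search for preconditioners by cutting planes, and Gao et al. (2025) learn them online. Our upper bounds use both ideas. They also use continuous exponential weights (Hazan et al., 2007), optimistic online-to-batch conversion (Cutkosky, 2019), and the log-determinant potential of Byrd and Nocedal (1989).

## 3 Our Hard Instances

### 3.1 Notation and problem setting

We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$ and $\|X\|_L^2=\mathrm{tr}(X^\top LX)$. The spectral norm is $\|\cdot\|_{\rm op}$, and $|\cdot|$ is the Euclidean norm of a vector. A *block* is a symmetric matrix $L\in\mathbb R^{m\times m}$ with $L\succ0$ and $\mathrm{tr}L\le1$.

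A *method* is deterministic and knows $m,n,T$. It makes $T$ adaptive queries anywhere in $\mathbb R^{m\times n}$ and then outputs any point $\widehat W$. Each query returns the value of $f$ and a subgradient chosen by the oracle. The error is $f(\widehat W)-f_*$, where $f_*=\min f$.

All limits are along sequences $(m,T)$ with $T\to\infty$, and $a\ll b$ means $a/b\to0$. We attach a constant $c$ to each of three regimes:

$$\text{I: }T\ll m,\ c=2;\qquad \text{II: }m\ll T\ll m^2,\ c=\sqrt2;\qquad \text{III: }m^2\ll T,\ c=1.$$

### 3.2 Resisting sequences

All our lower bounds follow from one statement, proved in Appendix B.

**Proposition 1.** *Fix a regime and $\gamma\in(0,1)$. Let $N=T+1$ and $\kappa=(1+\gamma)N/c^2$. For large $T$, there are an integer $n$ and a matrix $K=\kappa I_N+E$, where $E\succeq0$ has nonnegative entries that are uniformly $o(N)$, with the following property.*

*For any rule that determines each $W_t$ from $H_1,\dots,H_{t-1}$, there exist $H_1,\dots,H_N,W_*\in\mathbb R^{m\times n}$ and a block $L$ such that:*

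- *(a) $\langle H_t,W_t\rangle\ge0$, and $\langle H_t,W_t\rangle\ge\langle H_s,W_t\rangle$ for all $s>t$;*
- *(b) $\|W_*\|_{\rm op}\le1$, and $\langle H_t,W_*\rangle=-1$ for all $t$;*
- *(c) $\|\sum_t\mu_tH_t\|_{L^{-1}}^2\le\mu^\top K\mu$ for all $\mu\in\mathbb R^N$.*

**Intuition for Regime II.** The construction runs in phases. During one phase, the matrices $H_t$ share a right singular vector, and their left singular vectors are spread over a $k$-dimensional space. The minimizer needs only the direction of their sum. We remove that direction from the space and start a new phase.

At the end, $L^{-1}$ weights the removed direction in proportion to $k$. An individual $H_t$ lies mostly along directions removed later, whose average weight is $k/2$. This is the source of the factor two. The phase lengths are proportional to $1/k$, which is the near-extremal sequence in Copson's (1928) inequality $\sum_k(\sum_{j\ge k}a_j^2/j)^{1/2}\ge 2^{-1/2}\sum_k a_k$.

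## 4 Nonsmooth Theory

**Assumption 1 (Convexity).** $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and has a minimizer $W_*$ with $\|W_*\|_{\rm op}\le1$.

**Assumption 2 (Lipschitz continuity).** For some block $L$, every subgradient $G$ of $f$ satisfies $\|G\|_{L^{-1}}\le1$.

Let $\mathcal R_0(m,T)$ be the supremum over $n$ of the best worst-case error under Assumptions 1 and 2.

**Theorem 1 (Nonsmooth minimax error).** *$\sqrt T\,\mathcal R_0(m,T)$ tends to $2$ in Regime I, to $\sqrt2$ in Regime II, and to $1$ in Regime III.*

**Corollary 2.** *Suppose a deterministic online algorithm on the unit spectral ball has regret at most*

$$c'\,\mathrm{tr}\Big(\sum_tH_tH_t^\top\Big)^{1/2}+C'm\max_t\|H_t\|_{\rm op}$$

*for all dimensions, horizons and linear losses $\langle H_t,\cdot\rangle$. Then $c'\ge\sqrt2$. If $C'=0$, then $c'\ge2$.*

**Remark 1.** Assumption 2 gives $\mathrm{tr}(V_T^{1/2})\le\sqrt T$, which is what Theorem 1 of An et al. (2025) needs for its $1/\sqrt T$ rate. It is implied by their stronger condition $GG^\top\preceq Q^2$ with $\mathrm{tr}\,Q\le1$. We do not claim the lower bounds for that smaller class. The proofs for this section are in Appendix D.

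**Comparison with known regret bounds.** Corollary 2 shows that the constant $\sqrt2$ of Jiang et al. (2026) is optimal among all deterministic algorithms. Lemma 4 attains the constant $2$ up to an arbitrarily small additive term. The scalar counterpart of this second constant is Osękowski's (2005) sharp first-moment bound for a martingale in terms of its square function.

## 5 Smooth Theory

The next condition is the block smoothness assumption of An et al. (2025), normalized to unit trace.

**Assumption 3 (Smoothness).** For some block $L$, we have $\|\nabla f(X)-\nabla f(Y)\|_{L^{-1}}\le\|X-Y\|_L$ for all $X,Y$.

Define $\mathcal R_1(m,T)$ as before, with Assumption 3 in place of Assumption 2.

**Theorem 3 (Smooth minimax error).** *$T^2\mathcal R_1(m,T)$ tends to $2$ in Regime II and to $1$ in Regime III. In Regime I, all its limit points lie in $[4,8]$.*

**Comparison with a known Hessian bound.** Rescale so that $\mathrm{tr}L\le\ell$ and $\|W_0-W_*\|_{\rm op}\le D$. If $L$ is known, the optimized gradient method of Kim and Fessler (2016), run in the norm $\|\cdot\|_L$, has error at most $(1+o(1))\ell D^2/T^2$. If only $\ell$ and $D$ are known, the best possible guarantee in Regime II is asymptotically twice as large.

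**Remark 2.** The proof is in Appendix E. The optimal method for Regime II uses one gradient per step. Its preconditioners are ASGO's and one further $m\times m$ matrix.

## 6 Further Discussions

**Comparison with diagonal geometry.** DASGO, the diagonal variant of ASGO, corresponds to diagonal blocks. For these, the middle regime disappears.

**Theorem 4 (Diagonal blocks).** *Suppose $L$ is promised to be diagonal. Then the statements for Regime I are unchanged, while $\sqrt T\,\mathcal R_0\to1$ and $T^2\mathcal R_1\to1$ whenever $T\gg m$.*

The proof is in Appendix F. Unknown eigenvalues of $L$ thus stop being costly after order $m$ queries. Unknown eigenvectors remain costly until order $m^2$ queries, and they account for the whole price in Regime II.

## 7 Conclusions

The price of learning ASGO's geometry changes at $T\approx m$ and at $T\approx m^2$. Between these scales, ASGO's preconditioner gives the optimal constant for both nonsmooth and smooth problems.

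Our results have three limitations. First, the smooth constant in Regime I is not determined. Second, the lower bounds concern deterministic methods, exact oracles and large $n$, with $n=m(T+2)$ in Regime II. Third, the method for Regime III integrates over preconditioners, and we claim only its query complexity.

## A Auxiliary Lemmas

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Lemma 1.** *Let $L\succ0$ and $\Lambda\succeq0$.*

1. *$\|W\|_\Lambda^2\le\|W\|_{\rm op}^2\,\mathrm{tr}\Lambda$, and $(\mathrm{tr}\Lambda)^2\le\mathrm{tr}L\cdot\mathrm{tr}(L^{-1}\Lambda^2)$.*
2. *If $\Lambda'\succ0$ and $\Lambda'^2\preceq\Lambda^2$, then $\Lambda'\preceq\Lambda$ and $\mathrm{tr}(\Lambda^{-1}(\Lambda^2-\Lambda'^2))\le2\,\mathrm{tr}(\Lambda-\Lambda')$.*

*Proof.* Part 1 follows from $WW^\top\preceq\|W\|_{\rm op}^2I$ and Cauchy–Schwarz. For part 2, the square root is operator monotone, and the two traces differ by $\mathrm{tr}(\Lambda^{-1}(\Lambda-\Lambda')^2)\ge0$. ∎

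**Lemma 2** (Nesterov, 2018, Theorem 2.1.5). *If $f$ is convex and $1$-smooth in $\|\cdot\|_L$, then*

$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac12\|\nabla f(Y)-\nabla f(X)\|_{L^{-1}}^2.$$

**Lemma 3** (Prékopa, 1973; Borell, 1974). *Marginals of log-concave functions are log-concave. A real random variable $U$ with a log-concave density satisfies $\|U\|_j:=(\mathbb E|U|^j)^{1/j}\le Cj\,\mathbb E|U|$ for all $j\ge1$.*

## B Proof of Proposition 1

### B.1 Regime II

Fix $\beta\in(0,1/10]$, to be chosen later. Put

$$k_0=\lceil\beta m\rceil,\qquad h=\sum_{k_0<k\le m}\frac1k,\qquad N_k=\Big\lceil\frac N{hk}\Big\rceil,\qquad n=m(N+1).$$

In Regime II we have $m\to\infty$ and $h\to\log(1/\beta)$. Also, $N_k/k\to0$ uniformly over $k_0<k\le m$. We play $\sum_kN_k\ge N$ rounds, with $W_t=0$ for $t>N$, and discard the extra rounds at the end.

**Construction.** The phases are $k=m,m-1,\dots,k_0+1$. Phase $k$ has $N_k$ rounds and a $k$-dimensional space $U_k$, starting from $U_m=\mathbb R^m$.

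At the start of phase $k$, choose a unit vector $v_k\in\mathbb R^n$ orthogonal to the earlier vectors $v_j$ and to all rows of all queries from earlier phases. This imposes fewer than $n$ linear conditions.

In round $t$ of the phase, take the subspace of $U_k$ orthogonal to $W_sv_k$ for $s\le t$ and to $\xi_s$ for $s<t$, where $s$ ranges over this phase. For large $T$, its dimension satisfies $d\ge k-2N_k\ge k/(1+\beta)$. Choose an orthonormal basis $b_1,\dots,b_d$ and independent uniform signs, and set

$$\xi_t=d^{-1/2}\sum_{i=1}^d\pm b_i,\qquad H_t=\sqrt{N_k}\,\xi_tv_k^\top.$$

At the end of the phase, let $u_k=N_k^{-1/2}\sum_t\xi_t$, a unit vector, and let $U_{k-1}=U_k\cap u_k^\perp$.

By construction, $\langle H_s,W_t\rangle=0$ for all $s\ge t$, which gives (a). Both families $(u_k)$ and $(v_k)$ are orthonormal, so $W_*=-\sum_ku_kv_k^\top$ satisfies (b).

Let $\Pi_j$ be the orthogonal projection onto $U_j$, and define

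$$P=\sum_{k>k_0}k\,u_ku_k^\top+\frac{k_0}2\Pi_{k_0},\qquad L=\frac{P^{-1}}{h+2}.$$

Then $\mathrm{tr}L=1$.

**One direction.** Fix a unit vector $x\in U_{k-1}$ that is determined by the end of phase $k$. Put $r_j=|\Pi_jx|^2$ and $y_j=\langle u_j,x\rangle^2=r_j-r_{j-1}$. Summing the identity $jy_j+r_j=(j+1)r_j-jr_{j-1}$ over $k_0<j<k$ gives

$$2x^\top Px=2\sum_jjy_j+k_0r_{k_0}\le k+\sum_j(jy_j-r_j).\tag{1}$$

Let $\mathbb E_j$ denote expectation given everything before phase $j$. Applying $\cosh z\le e^{z^2/2}$ in each round of that phase yields

$$\mathbb E_j\,e^{\lambda\langle u_j,x\rangle}\le\exp\Big(\frac{\lambda^2(1+\beta)r_j}{2j}\Big)\qquad(\lambda\in\mathbb R).$$

Average this over $\lambda\sim\mathcal N(0,2\beta j)$. Since $-\frac12\log(1-2z)\le z+2z^2$ for $0\le z\le1/4$, we get

$$\mathbb E_j\,e^{\beta jy_j}\le\big(1-2\beta(1+\beta)r_j\big)^{-1/2}\le e^{\beta r_j+4\beta^2}.$$

The quantity $r_j$ is known before phase $j$, so $\mathbb E\exp(\beta\sum_j(jy_j-r_j))\le e^{4\beta^2k}$. By Markov's inequality and (1), we have $x^\top Px\le(1+5\beta)k/2$ except with probability $e^{-\beta^2k}$.

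**All directions.** Let $X_k$ be the intersection of $u_k^\perp$ with the span of the vectors $\xi_t$ from phase $k$. Its unit sphere has a $\beta$-net of size at most $(3/\beta)^{N_k}$, which we fix at the end of phase $k$. Since $N_k=o(k)$ and $k\ge\beta m$,

$$\sum_k(3/\beta)^{N_k}e^{-\beta^2k}\to0.$$

Hence some choice of signs satisfies the preceding bound on every net. A seminorm's maximum on the sphere is at most $(1-\beta)^{-1}$ times its maximum on a $\beta$-net. For this choice of signs, therefore,

$$x^\top Px\le\alpha k|x|^2\quad\text{for all }k\text{ and all }x\in X_k,\qquad \alpha=\frac{1+5\beta}{2(1-\beta)^2}.$$

Within each phase, split $\sum_t\mu_t\xi_t$ into its component along the eigenvector $u_k$ and its component in $X_k$. The $v_k$ are orthonormal and $kN_k\le N/h+m$, so

$$\Big\|\sum_t\mu_tH_t\Big\|_{L^{-1}}^2\le(h+2)\,\alpha\Big(\frac Nh+m\Big)|\mu|^2+(h+2)\sum_kk\Big(\sum_{t\in\text{phase }k}\mu_t\Big)^2.$$

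For small $\beta$ and large $T$, the coefficient of $|\mu|^2$ is at most $(1+\gamma)N/2$. The second term defines a matrix $E\succeq0$ that does not depend on the queries. Its entries are nonnegative and $O(m)=o(N)$. This proves (c). We also record that $\|H_t\|_{\rm op}^2=O(N/m)$.

### B.2 Regime I

Take $n=m$ and write $D_i=e_ie_i^\top$. Let $R_t=\{1,\dots,m\}\setminus\{i_1,\dots,i_{t-1}\}$, and let $i_t$ maximize $[W_t]_{ii}$ over $i\in R_t$. Set

$$H_t=\frac1{2(m-N)}\sum_{i\in R_t}(D_{i_t}-D_i).$$

With $w_i=[W_t]_{ii}$ and $s>t$, we have

$$\sum_{i\in R_s}(w_{i_s}-w_i)\le\sum_{i\in R_s}(w_{i_t}-w_i)\le\sum_{i\in R_t}(w_{i_t}-w_i).$$

The last sum is nonnegative, which proves (a). For (b), let $W_*$ be diagonal, with $-1$ at the $N$ chosen indices and $+1$ elsewhere.

Let $L$ be diagonal, with entry $(1-N^{-1/2})/N$ at chosen indices and $N^{-1/2}/(m-N)$ elsewhere. The diagonal matrix $2(m-N)\sum_s\mu_sH_s$ has entry $(m-t)\mu_t-\sum_{s<t}\mu_s$ at index $i_t$. These $N$ entries form a vector of norm at most $(m+N)|\mu|$. Every other diagonal entry is $-\sum_s\mu_s$. Therefore

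$$\Big\|\sum_t\mu_tH_t\Big\|_{L^{-1}}^2\le\frac{N(m+N)^2}{4(1-N^{-1/2})(m-N)^2}|\mu|^2+\frac{\sqrt N}4\Big(\sum_t\mu_t\Big)^2.$$

This gives (c), because $N\ll m$.

### B.3 Regime III

Here the classical instance suffices, and it works for every $m$. Take $n=2N$. Choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to the first rows of $W_1,\dots,W_t$. Set

$$H_t=\sqrt N\,e_1v_t^\top,\qquad W_*=-N^{-1/2}\sum_te_1v_t^\top,\qquad L=\mathrm{diag}\big(1-\tfrac1N,\tfrac1{mN},\dots,\tfrac1{mN}\big).$$

Then (a)–(c) hold with $E=0$. ∎

## C Online Learners for the Upper Bounds

### C.1 The constant 2

**Lemma 4.** *Let $M_t$ be a hint available before $H_t$, and let $\epsilon>0$. Define*

$$\Lambda_t=\Big(\epsilon^2I+\sum_{s\le t}(H_s-M_s)(H_s-M_s)^\top\Big)^{1/2},\qquad F_t(W)=\sum_{s\le t}\langle H_s,W\rangle+\tfrac12\|W\|_{\Lambda_t}^2.$$

*Let $Z_t$ minimize $F_{t-1}+\langle M_t,\cdot\rangle$ over the unit spectral ball. For every $W_*$ in that ball and every block $L$,*

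$$\sum_{t\le T}\langle H_t,Z_t-W_*\rangle\le2\,\mathrm{tr}\Lambda_T\le2m\epsilon+2\Big(\sum_{t\le T}\|H_t-M_t\|_{L^{-1}}^2\Big)^{1/2}.$$

*Proof.* Let $Y_t$ minimize $F_t$ over the ball. Put $D=Z_t-Y_t$, $\Sigma=\Lambda_t+\Lambda_{t-1}$ and $\Delta=\Lambda_t-\Lambda_{t-1}\succeq0$. Strong convexity at $Z_t$, together with $F_{t-1}(Z_t)\ge F_{t-1}(Y_{t-1})$, gives

$$\langle H_t,Z_t\rangle-F_t(Y_t)+F_{t-1}(Y_{t-1})\le\langle H_t-M_t,D\rangle-\tfrac14\|D\|_\Sigma^2+\tfrac14\|D\|_\Delta^2-\tfrac12\|Y_t\|_\Delta^2.$$

We have $(H_t-M_t)(H_t-M_t)^\top=(\Sigma\Delta+\Delta\Sigma)/2$. So the first two terms on the right sum to at most $\|H_t-M_t\|_{\Sigma^{-1}}^2=\mathrm{tr}\Delta$. The last two sum to at most $\frac12\|Z_t\|_\Delta^2\le\frac12\mathrm{tr}\Delta$.

Now sum over $t$, using $F_0(Y_0)=0$ and $F_T(Y_T)\le\sum_t\langle H_t,W_*\rangle+\frac12\mathrm{tr}\Lambda_T$. This proves the first inequality. The second follows from Lemma 1 and the bound $\sqrt{\epsilon^2+\lambda}\le\epsilon+\sqrt\lambda$ on eigenvalues. ∎

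### C.2 Learners that may damp a round

Fix $\delta>0$ below a sufficiently small absolute constant, and put $\rho=1/(\delta T)$. We always let $T\to\infty$ first and $\delta\to0$ afterwards. For the unknown block $L$, define $P_*=(L+\frac\delta mI)^{-1}$. The inequalities in Assumptions 2 and 3 remain true with $P_*^{-1}$ in place of $L$. Since $\mathrm{tr}P_*^{-1}\le1+\delta$,

$$P_*\preceq\frac m\delta I,\qquad \det P_*\ge(m/2)^m,\qquad \|W_*\|_{P_*^{-1}}^2\le1+\delta.\tag{2}$$

Consider a game with at most $T$ rounds. In round $t$:

1. The learner plays $Z_t$.
2. It receives $H_t$, with the promise that $\langle H_t,Z_t-W_*\rangle\ge-\rho$.
3. It announces a cap $\bar\theta_t\in[0,1]$.
4. It is given a weight $\theta_t\in[0,\bar\theta_t]$.

A round is *capped* if $\theta_t=\bar\theta_t<1$. Let $b$ be the number of capped rounds so far. A *$c$-learner* guarantees, after every round, that

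$$\sum_s\theta_s\langle H_s,Z_s-W_*\rangle+\rho b\le\frac{c^2}2+C\delta+\Big(\frac12+\delta\Big)X,\qquad X=\sum_s\theta_s\|H_s\|_{P_*}^2.\tag{3}$$

**Lemma 5.** *If $T\ge m/\delta^4$, there is a $\sqrt2$-learner.*

*Proof.* Define

$$S_t=\sum_{s\le t}\theta_sH_s,\qquad \Lambda_t=\Big(\frac{\delta^2}{m^2}I+\sum_{s\le t}\theta_sH_sH_s^\top\Big)^{1/2},\qquad Z_t=-\frac1{\sqrt2}\Lambda_{t-1}^{-1}S_{t-1}.$$

Put $q_t=\theta_t\|H_t\|_{\Lambda_{t-1}^{-1}}^2$. The cap is the largest weight in $[0,1]$ for which $q_t\le\rho/\delta$. Thus $\rho b\le\delta\sum_sq_s$. Moreover,

$$\theta_tH_tH_t^\top\preceq q_t\Lambda_{t-1}\preceq\frac{\rho m}{\delta^2}\Lambda_{t-1}^2\preceq\delta\Lambda_{t-1}^2.$$

By Lemma 1, $\Lambda_t\preceq(1+\delta)\Lambda_{t-1}$, and hence $\sum_{s\le t}q_s\le2(1+\delta)\,\mathrm{tr}\Lambda_t$.

The potential $\Phi_t=\|S_t\|_{\Lambda_t^{-1}}^2/(2\sqrt2)$ satisfies

$$\Phi_t\le\Phi_{t-1}-\theta_t\langle H_t,Z_t\rangle+\frac{q_t}{2\sqrt2},\qquad -\langle S_t,W_*\rangle\le\Phi_t+\frac{\mathrm{tr}\Lambda_t}{\sqrt2}.$$

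So the left side of (3) is at most $(\sqrt2+C\delta)\,\mathrm{tr}\Lambda_t$. Lemma 1 and (2) give $(\mathrm{tr}\Lambda_t)^2\le(1+\delta)(X+\delta)$. The AM–GM inequality now yields (3). ∎

### C.3 The constant 1

Let $p=m(m+1)/2$ be the dimension of the space of symmetric matrices. If $L$ is promised to be diagonal, use the space of diagonal matrices and $p=m$ instead.

**Lemma 6.** *If $T/p$ is large enough in terms of $\delta$, there is a $1$-learner.*

*Proof.* Let $\mathcal K=\{P:0\prec P\preceq\frac m\delta I\}$, equipped with $p$-dimensional Lebesgue measure. Let $\eta=\sqrt{pT}$, so that both $p/\eta$ and $\eta/T$ are small.

**The learner.** It maintains a function $\Psi(P,W)$, initially $\frac12\|W\|_{P^{-1}}^2$. This function is jointly convex, since it equals $\sup_S\{\langle S,W\rangle-\frac12\|S\|_P^2\}$. Each update adds either an affine function or a halfspace constraint on $W$ that $W_*$ satisfies.

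Write $\psi(P)=\min_W\Psi(P,W)$, with minimizer $z(P)$. By strong convexity,

$$\Psi(P,W)\ge\psi(P)+\tfrac12\|W-z(P)\|_{P^{-1}}^2.\tag{4}$$

Let $\mathbb E$ refer to the log-concave density proportional to $e^{-\eta\psi}$ on $\mathcal K$. All moments of $z$ are finite, because $\Psi$ grows quadratically in $W$, uniformly on $\mathcal K$.

The learner plays $Z=\mathbb E\,z(P)$. On receiving $H$, it computes

$$x(P)=\langle H,z(P)-Z\rangle,\qquad w(P)=\|H\|_P^2,\qquad s^2=\mathbb Ex^2,\qquad \sigma^2=\mathbb Ew+\frac1T,\qquad \tau=\frac\sigma{\sqrt\eta}.$$

Note that $\mathbb Ex=0$. There are two kinds of round.

- *Cut round,* if $s>\delta\tau$. Announce $\bar\theta=0$ and add the constraint $\langle H,W-Z\rangle\le\rho$. The promise ensures that $W_*$ satisfies it.
- *Linear round,* otherwise. Announce $\bar\theta=\min\{1,\delta^4/(\eta\sigma^2)\}$ and add $\theta[\langle H,W-Z\rangle+(\frac12+\delta)w(P)]$ to $\Psi$.

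**A moment bound.** Although $x$ is not linear in $P$, we claim that

$$\|x\|_j\le Cj(s+\tau)\qquad(j\ge1).\tag{5}$$

Consider the jointly convex function

$$\widetilde\Psi(P,u)=\min_W\Big\{\Psi(P,W)+\frac{(u-\langle H,W-Z\rangle)^2}{2\sigma^2}\Big\}.$$

Using (4) for the lower bound and $W=z(P)$ for the upper bound,

$$\frac{(u-x)^2}{2(\sigma^2+w)}\le\widetilde\Psi(P,u)-\psi(P)\le\frac{(u-x)^2}{2\sigma^2}.$$

By Lemma 3, the function

$$q(u)=\frac{\int_{\mathcal K}e^{-\eta\widetilde\Psi(P,u)}\,dP}{\sqrt{2\pi}\,\tau\int_{\mathcal K}e^{-\eta\psi(P)}\,dP}$$

is log-concave. Let $g_a$ be the $\mathcal N(0,a^2)$ density, and let $r=\sqrt{1+w/\sigma^2}$, so that $\mathbb Er^2\le2$. Then

$$\mathbb E\,g_\tau(u-x)\le q(u)\le\mathbb E\big[r\,g_{r\tau}(u-x)\big].$$

It follows that $1\le\int q\le\sqrt2$ and $\int|u|q\le\sqrt2s+2\tau$. By Jensen's inequality, also $\mathbb E|x|^j\le\int|u|^jq$. Applying Lemma 3 to the density $q/\int q$ proves (5).

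**Progress in a linear round.** Define

$$\Phi=-\frac1\eta\log\Big(\frac1{\mathrm{vol}\,\mathcal K}\int_{\mathcal K}e^{-\eta\psi}\,dP\Big).$$

Initially $\Phi=0$. Its increments satisfy $e^{-\eta\Delta\Phi}=\mathbb Ee^{-\eta\Delta\psi}$.

In a linear round, (4) and $\theta^2\le\theta$ give $\Delta\psi\ge\theta(x+\delta w)$. Put $Y=\eta\theta(x+\delta w)$ and $v=\eta\theta\sigma^2\le\delta^4$. Since $w$ is nonnegative and linear in $P$, Lemma 3 gives $\|w\|_j\le Cj\sigma^2$. Together with (5) and $s\le\delta\tau$, this yields

$$\mathbb EY\ge\delta v-\frac{\delta\eta}T,\qquad \mathbb EY^2\le C\delta^2v,\qquad \|Y\|_j\le Cj\sqrt v.$$

In the power series for $\mathbb Ee^{-Y}$, the terms of order at least three sum to at most $Cv^{3/2}\le C\delta^2v$. Hence

$$\Delta\Phi\ge\frac{\delta v}{2\eta}-\frac\delta T.$$

If the round is capped, then $v=\delta^4$. The first term is then at least $\rho$, because $\eta/T$ is small.

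**Progress in a cut round.** Here (5) gives $\|x\|_4\le Cs/\delta$. Hölder's inequality gives $\mathbb Ex_+=\frac12\mathbb E|x|\ge s^3/(2\|x\|_4^2)$. Apply the Paley–Zygmund inequality to $x_+$ and Markov's inequality to $w$. We obtain an event of probability at least $c_\delta$ on which

$$x\ge c_\delta\tau,\qquad w\le\sigma^2/c_\delta.$$

Here $c_\delta$ denotes positive constants depending only on $\delta$.

Since $\tau\ge(\eta T)^{-1/2}$ and $\eta/T$ is small, we have $x\ge2\rho$ on this event. There, (4) gives $\Delta\psi\ge(x-\rho)^2/(2w)\ge c_\delta/\eta$. Elsewhere $\Delta\psi\ge0$. Thus $\Delta\Phi\ge c_\delta/\eta\ge\rho$.

Combining the two kinds of round, $\Phi\ge\rho b-\delta$ at all times.

**Comparison with $P_*$.** If $(1-\delta)P_*\preceq P\preceq P_*$, then

$$\psi(P)\le\Psi(P,W_*)\le\frac{1+\delta}{2(1-\delta)}-\sum_s\theta_s\langle H_s,Z_s-W_*\rangle+\Big(\frac12+\delta\Big)X.$$

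This set of matrices lies in $\mathcal K$. It is the image of $\{0\preceq Q\preceq I\}$ under $Q\mapsto P_*-\delta P_*^{1/2}QP_*^{1/2}$, whose Jacobian is $\delta^p(\det P_*)^{p/m}$. By (2), it fills at least a fraction $(\delta^2/2)^p$ of $\mathcal K$. Therefore $\Phi$ exceeds the right side above by at most $(p/\eta)\log(2/\delta^2)\le\delta$. Together with $\Phi\ge\rho b-\delta$, this proves (3) with $c=1$. ∎

## D Proof of the Nonsmooth Results

**Proof of Theorem 1, lower bound.** Take $K$ from Proposition 1 and let $\bar\kappa=\max_tK_{tt}$. Define

$$f_t(W)=\bar\kappa^{-1/2}\max\Big\{0,\ \max_{s\le t}\big(1+\langle H_s,W\rangle\big)\Big\}.$$

Answer the method's $t$-th query $W_t$ using $f_t$, returning the gradient of the active piece with the smallest index. Let $W_N$ be its output. This is a rule as in Proposition 1, and we apply the proposition to it.

By (a), the same oracle for $f=f_N$ gives the same answers. By (b), Assumption 1 holds with $f_*=0$. By (c), Assumption 2 holds. Finally, (a) gives

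$$f(W_N)\ge\bar\kappa^{-1/2}=\frac{c-o(1)}{\sqrt{(1+\gamma)T}}.$$

Let $\gamma\to0$.

**Proof of Theorem 1, upper bound.** In each regime, we query a learner's points $Z_t$, receive subgradients $G_t$, and output the query with the smallest value.

In Regime I, apply Lemma 4 with $H_t=G_t$ and $M_t=0$. The error is at most $2/\sqrt T+2m\epsilon/T$, and $\epsilon$ is arbitrary.

In Regimes II and III, use the $c$-learner from Lemma 5 or Lemma 6, with $H_t=cG_t/\sqrt T$ and $\theta_t=\bar\theta_t$. The promise holds by convexity, and $X\le c^2$. So (3) gives

$$\frac c{\sqrt T}\sum_t\theta_t\big(f(Z_t)-f_*\big)+\rho b\le c^2+C\delta.$$

Hence $b\le C\delta T$ and $\sum_t\theta_t\ge(1-C\delta)T$. The error is at most $(c+C\delta)/\sqrt T$. ∎

**Proof of Corollary 2.** Apply Proposition 1 to the online algorithm. By (a) and (b), its regret is at least $N$. By (c) and Lemma 1,

$$\mathrm{tr}\Big(\sum_tH_tH_t^\top\Big)^{1/2}\le\sqrt{N\bar\kappa}=\big(\sqrt{1+\gamma}+o(1)\big)\frac Nc.$$

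In Regime II, $m\max_t\|H_t\|_{\rm op}=O(\sqrt{mN})=o(N)$, which forces $c'\ge\sqrt2$. If $C'=0$, Regime I forces $c'\ge2$. ∎

## E Proof of the Smooth Results

### E.1 Lower bounds

The block $L$ is determined only after the last query, so the oracle's answers cannot depend on it. We therefore smooth using the fixed matrix $K$. Put $\omega_s=s+\gamma N$ and define

$$f_t(W)=\max_\mu\Big\{\sum_{s\le t}\mu_s\big(1+\langle H_s,W\rangle\big)-\tfrac12\mu^\top K\mu\Big\}.$$

The maximum is over $\mu\ge0$ supported on $\{1,\dots,t\}$ with $\sum_s\omega_s\mu_s\le(1-\gamma)/\kappa$. The maximizer is unique, and $\nabla f_t(W)=\sum_s\mu_sH_s$. Answer query $W_t$ using $f_t$, let $W_N$ be the output, and apply Proposition 1. Set $f=f_N$.

**The function is admissible.** It is convex and nonnegative, and $f(W_*)=0$ by (b). Let $\mu,\mu'$ be the maximizers at $W,W'$. By (c) and their optimality conditions,

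$$\|\nabla f(W)-\nabla f(W')\|_{L^{-1}}^2\le(\mu-\mu')^\top K(\mu-\mu')\le\langle\nabla f(W)-\nabla f(W'),W-W'\rangle.$$

Cauchy–Schwarz gives Assumption 3.

**The answers are consistent.** Let $\mu$ be the maximizer for $f$ at $W_t$, and let $y_s=1+\langle H_s,W_t\rangle$. Since $\sum_s\mu_s=O(N^{-2})$, for large $N$ we have

$$(K\mu)_t\le\frac{1-\gamma}{\omega_t}+o(1/N)\le\frac1{\omega_t+1}.$$

Suppose $\mu_s>0$ for some $s>t$. Then $(K\mu)_s>0$, and (a) gives $y_t\ge\max\{1,y_s\}$. Therefore

$$\frac{y_t-(K\mu)_t}{\omega_t}\ge\frac{y_t}{\omega_t+1}>\frac{y_s-(K\mu)_s}{\omega_s}.$$

So $e_t/\omega_t-e_s/\omega_s$ is a feasible ascent direction, a contradiction. Hence $f$ and $f_t$ have the same value and gradient at $W_t$.

**The error is large.** Taking $\mu=\frac{1-\gamma}{\kappa\omega_N}e_N$ and using (a), we get

$$f(W_N)\ge(1-o(1))\frac{1-\gamma}{\kappa\omega_N}=(1-o(1))\frac{1-\gamma}{(1+\gamma)^2}\cdot\frac{c^2}{T^2}.$$

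Letting $\gamma\to0$ gives the lower bounds $4$, $2$ and $1$.

### E.2 Upper bound in Regime I

Let $W_0=0$ and $A_0=\delta$. Put $a_t=\sqrt{2A_{t-1}}$ and $A_t=A_{t-1}+a_t$, so that $A_t\sim t^2/2$. Run the learner of Lemma 4 with

$$W_t=\frac{A_{t-1}W_{t-1}+a_tZ_t}{A_t},\qquad H_t=a_t\nabla f(W_t),\qquad M_t=a_t\nabla f(W_{t-1}).$$

Convexity and Lemma 2 give

$$A_t(f(W_t)-f_*)-A_{t-1}(f(W_{t-1})-f_*)\le\langle H_t,Z_t-W_*\rangle-\tfrac14\|H_t-M_t\|_{L^{-1}}^2.$$

Sum over $t$, using $f(W_0)-f_*\le\frac12$ and $2\sqrt y-y/4\le4$. We obtain $A_T(f(W_T)-f_*)\le4+\delta/2+2m\epsilon$. Computing $W_T$ takes $T$ queries, so this gives the constant $8$.

### E.3 Upper bounds in Regimes II and III

We show that when $T\gg m$, any $c$-learner yields error at most $(c^2+C\delta)/T^2$. Lemmas 5 and 6 then complete the proof of Theorem 3.

**The method.** It keeps weights $\mu_s\ge0$ on past queries, with total $A$, initially $0$. Let $\bar W$ and $\bar G$ be the weighted means of those queries and their gradients, taken to be $0$ if $A=0$. It also keeps a matrix $\Gamma$, initially $\frac\delta mI$. Put $\lambda=\delta^3T/4$. Each round has four steps.

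1. Let $a>0$ solve $(\frac12+\delta)a^2=(1-3\delta)(A+a)$. With $Z$ the learner's current point, query
$$W=\frac{A(\bar W-\Gamma^{-1}\bar G)+aZ}{A+a},\qquad G=\nabla f(W).$$
2. If $a\langle G,Z-W\rangle\ge-\rho$, call the round *regular*. Set $B=A+a$, send $H=aG$ to the learner, and receive $\bar\theta$. Otherwise, set $B=A$ and $\bar\theta=1$, and leave the learner idle.
3. Put
$$V=B\,GG^\top+A\,\bar G\bar G^\top,\qquad Y=\delta V-\tfrac A2\big(G\bar G^\top+\bar GG^\top\big).$$
Take the largest $\theta\in[0,\bar\theta]$ for which $r:=\theta\,\mathrm{tr}(\Gamma^{-1}V)\le2\rho/\delta$. In a regular round, report $\theta$ to the learner.
4. Replace $\Gamma$ by $\Gamma+\lambda\theta Y$. Multiply the old weights by $1-\theta$, and give the new query weight $\theta B$.

The output is the query with the smallest value. In regular rounds, the learner's promise holds because $\langle G,W-W_*\rangle\ge0$. We track three nonnegative quantities.

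**The objective gap.** For a query $W_s$ with gradient $G_s$, put

$$\phi_s=f(W_s)-f_*-\tfrac12\|G_s\|_{P_*}^2,\qquad W_s^+=W_s-P_*G_s.$$

Lemma 2 can be rewritten as $\phi_s\ge\phi_t+\langle G_t,W_s^+-W_t^+\rangle$. This also applies to $W_*$, for which $\phi=0$ and $W_*^+=W_*$. In particular, $\phi_s\ge0$.

Let $\mathcal E=\sum_s\mu_s\phi_s$. With $t$ the current round, add these inequalities using weights $\mu_s$ for the past queries and $B-A$ for $W_*$. This gives

$$\Delta\mathcal E=\theta(B\phi_t-\mathcal E)\le\theta\Big[\zeta+A\langle G,(P_*-\Gamma^{-1})\bar G\rangle-B\|G\|_{P_*}^2\Big],\tag{6}$$

where $\zeta=\langle G,\,BW-A(\bar W-\Gamma^{-1}\bar G)-(B-A)W_*\rangle$. By step 1, $\zeta=\langle H,Z-W_*\rangle$ in a regular round, and $\zeta=a\langle G,Z-W\rangle<-\rho$ otherwise.

**The error in $\Gamma$.** Let $\mathcal D=\mathrm{tr}(P_*\Gamma)-m-\log\det(P_*\Gamma)$. By (2), initially $\mathcal D\le m\log(2/\delta)$.

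Since $-V\preceq Y\preceq V$, the absolute eigenvalues of $\lambda\theta\,\Gamma^{-1/2}Y\Gamma^{-1/2}$ sum to at most $\lambda r\le\delta/2$. So $\Gamma$ stays positive definite and $\mathcal D\ge0$. Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,

$$\frac{\Delta\mathcal D}\lambda\le\theta\,\mathrm{tr}\big((P_*-\Gamma^{-1})Y\big)+\frac{\delta r}2=\delta\theta\,\mathrm{tr}(P_*V)-\frac{\delta r}2-\theta A\langle G,(P_*-\Gamma^{-1})\bar G\rangle.\tag{7}$$

**The stored gradients.** Let $\mathcal J=\sum_s\mu_s\|G_s\|_{P_*}^2$. Jensen's inequality gives $\mathcal J\ge A\|\bar G\|_{P_*}^2$, so

$$\Delta\mathcal J\le\theta B\|G\|_{P_*}^2-\theta A\|\bar G\|_{P_*}^2.\tag{8}$$

**Conclusion.** Combining (6)–(8), the cross terms cancel:

$$\Delta\big(\mathcal E+\mathcal D/\lambda+\delta\mathcal J\big)\le\theta\zeta-(1-2\delta)\,\theta B\|G\|_{P_*}^2-\frac{\delta r}2.\tag{9}$$

Call a round *good* if it is regular and $\theta=1$. Every other round is of one of three types:

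- It is capped, and so is counted in (3).
- It has $\theta<\bar\theta$, so that $\delta r/2=\rho$.
- It is not regular and has $\theta=1$, so that $\theta\zeta<-\rho$.

In regular rounds, the choice of $a$ gives $(\frac12+\delta)\|H\|_{P_*}^2=(1-3\delta)B\|G\|_{P_*}^2$. Initially $\mathcal D/\lambda\le\delta$, because $T\gg m$. Summing (9) and applying (3), we find that after every round

$$\mathcal E+\delta\sum\theta B\|G\|_{P_*}^2+\rho\cdot\#\{\text{rounds that are not good}\}\le\frac{c^2}2+C\delta.\tag{10}$$

So at least $(1-C\delta)T$ rounds are good. The total $A$ never decreases, and each good round raises $\sqrt A$ by at least $a/(2\sqrt B)\ge(1-C\delta)/\sqrt2$. Hence each of the last $\lceil\delta T\rceil$ good rounds has $B\ge(1-C\delta)T^2/2$.

By (10), one of these rounds also has $B\|G\|_{P_*}^2\le C/(\delta^2T)\le\delta$. Immediately after it,

$$\mathcal E=B\Big(f(W)-f_*-\tfrac12\|G\|_{P_*}^2\Big).$$

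Applying (10) once more gives $f(W)-f_*\le(c^2+C\delta)/T^2$. ∎

## F Proof of Section 6

The blocks in Appendices B.2 and B.3 are diagonal, and Appendix B.3 works for every $m$. So the reductions in Appendices D and E.1 give all the lower bounds in Theorem 4.

The upper bounds for Regime I hold for all blocks. For diagonal blocks and $T\gg m$, Lemma 6 with $p=m$ gives a $1$-learner. Appendices D and E.3 turn it into methods with errors at most $(1+C\delta)/\sqrt T$ and $(1+C\delta)/T^2$. ∎
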